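# Strong Optimal Controls in Steady-State Complex Heat Transfer: A Proof by Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state $P_1$ model of complex heat transfer is studied in a bounded Lipschitz domain, with the coefficient in the boundary condition for radiation as control. Chebotarev, Kovtanyuk, Botkin, and Hoffmann proved that some control minimizes (resp. maximizes) both state variables pointwise, and that it is unique wherever it affects the boundary flux. A short proof of this theorem is given under their assumptions: a solenoidal velocity field, bounded non-negative boundary data, boundary coefficients bounded away from zero, and an inflow speed not exceeding the heat transfer coefficient. The proof consists of one lemma on $L^1$ estimates and the contraction principle. The unique solvability of the model is obtained along the way, together with an iteration that converges geometrically in $L^1$ to the optimal radiation field.

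**Keywords:** complex heat transfer, diffusion approximation, strong optimal controls, comparison principle, $L^1$ contraction.

## 1 Introduction

In furnaces, glass melts, and other hot media, radiation carries energy along with conduction and convection. The $P_1$, or diffusion, approximation replaces the transport equation for radiation by an elliptic equation for its mean intensity [1]. The resulting steady-state model with Robin boundary conditions is uniquely solvable without smallness assumptions [2].

The reflection properties of the boundary provide a natural control for this model. In [3], they are chosen to maximize the energy outflow. Chebotarev, Kovtanyuk, Botkin, and Hoffmann [4] showed that one control can minimize (resp. maximize) the temperature and the intensity throughout the domain. They called such controls *strong optimal*. A time-dependent counterpart is treated in [5]. The related boundary value problem in which the emissivity is a multivalued function of the intensity is studied in [6].

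The only earlier proof of the steady-state theorem known to me is that of [4]. It takes from [2] the unique solvability of the model and the order properties of two solution operators. It then adds a lemma on switching the control and two monotone iterations. Both limits are identified by compactness, and the second limit has to be taken in a discontinuous switching rule.

In the present work, the theorem of [4] is proved under the same assumptions, (i)–(iii) below, without using any result about the model. The control is first eliminated by taking the largest (resp. smallest) admissible boundary flux, which is a Lipschitz function of the intensity. Next, the temperature equation is shown to be non-expansive in $L^1$ and the radiation equation to be strictly contractive. The strict inequality comes from the explicit weight $1-\delta\cosh\lambda x_1$. Existence, uniqueness, and optimality all follow from these two estimates, with no limit taken along a sequence of controls.

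The tools are classical. The concept of strong optimality, the switching rule, and the splitting into two scalar equations come from [2, 4]. Testing with a regularized sign function goes back to Kato [7] and to Brezis and Strauss [8]. The $L^1$ structure of radiative transfer was exploited in [9, 10], and I recall similar test functions from uniqueness proofs for the $P_1$ model, such as that of [11]. Golse and Pironneau [12] use the fact that the radiative integral operator of a slab has norm less than one. Optimizing inside an order-preserving contraction is a standard device of dynamic programming [13]. The contribution here is the combination of these ideas, through the weight, into a short complete proof.

## 2 Problem setting

The normalized temperature $\theta$ and mean intensity $\varphi$ satisfy, in a domain $\Omega\subset\mathbb R^3$,

$$-a\Delta\theta+\mathbf v\cdot\nabla\theta+b\kappa_a\big(h(\theta)-\varphi\big)=0,\qquad -\alpha\Delta\varphi+\kappa_a\big(\varphi-h(\theta)\big)=0. \tag{1}$$

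Here $h(t)=|t|t^3$, the constants $a,b,\alpha,\kappa_a$ are positive, and $\mathbf v$ is a given velocity field. On $\Gamma=\partial\Omega$, with outward normal $\mathbf n$,

$$a\,\partial_n\theta+\beta(\theta-\theta_b)=0,\qquad \alpha\,\partial_n\varphi+u(\varphi-\theta_b^4)=0. \tag{2}$$

The functions $\beta$ and $\theta_b$ are given. The control $u$ ranges over

$$U_{ad}=\{u\in L^\infty(\Gamma):\ u_1\le u\le u_2\}.$$

The aim is to make $\theta$ and $\varphi$ as small (resp. as large) as possible at almost every point.

## 3 Problem formalization

Let $\Omega$ be a bounded Lipschitz domain, and assume:

- (i) $\mathbf v\in H^1(\Omega)^3$ and $\operatorname{div}\mathbf v=0$;
- (ii) $\beta,u_1,u_2,\theta_b\in L^\infty(\Gamma)$, $\ \beta\ge\beta_0$, $\ u_0\le u_1\le u_2$, and $\theta_b\ge0$, where $\beta_0,u_0$ are positive constants;
- (iii) $\beta+\mathbf v\cdot\mathbf n\ge0$ on $\Gamma$ (this is a restriction only where $\mathbf v\cdot\mathbf n<0$).

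These conditions are in force throughout. Put $M=\|\theta_b\|_{L^\infty(\Gamma)}$, $m=\|u_2\|_{L^\infty(\Gamma)}$, $V=H^1(\Omega)$, and $t^+=\max(t,0)$. Write $(f,\eta)=\int_\Omega f\eta\,dx$ and $\|f\|_1=\int_\Omega|f|\,dx$.

Inequalities between functions hold almost everywhere. For $F,G\in V'$, the relation $F\le G$ means that $\langle F,\eta\rangle\le\langle G,\eta\rangle$ for all non-negative $\eta\in V$. Since $V\subset L^6(\Omega)$, the functions $h(z)$ and $\mathbf v\cdot\nabla z$ belong to $L^{3/2}(\Omega)\subset V'$ for every $z\in V$.

Call $g(x,s)$, $x\in\Gamma$, $s\in\mathbb R$, a *boundary law* if it is measurable in $x$ and

$$g(x,\theta_b^4(x))=0,\qquad u_0(s-t)\le g(x,s)-g(x,t)\le m(s-t)\quad\text{for }s\ge t.$$

The argument $x$ will be omitted. Each control defines the boundary law $g_u(s)=u(s-\theta_b^4)$. Define $A,B_g:V\to V'$ by

$$\langle A\theta,\eta\rangle=(h(\theta),\eta)+\frac1{b\kappa_a}\Big[a(\nabla\theta,\nabla\eta)+(\mathbf v\cdot\nabla\theta,\eta)+\int_\Gamma\beta(\theta-\theta_b)\eta\,d\Gamma\Big],$$

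$$\langle B_g\varphi,\eta\rangle=(\varphi,\eta)+\frac1{\kappa_a}\Big[\alpha(\nabla\varphi,\nabla\eta)+\int_\Gamma g(\varphi)\eta\,d\Gamma\Big].$$

*Problem $P(g)$* is to find $\{\theta,\varphi\}\in V\times V$ such that

$$A\theta=\varphi,\qquad B_g\varphi=h(\theta).$$

**Definition 1.** The *state* of a control $u\in U_{ad}$ is the solution $\{\theta(u),\varphi(u)\}$ of $P(g_u)$, that is, the weak solution of (1), (2).

Its existence and uniqueness, known from [2], will be proved again in Theorem 3.

**Definition 2** ([4]). A control $u\in U_{ad}$ is *strong minimizing* if $\theta(u)\le\theta(w)$ and $\varphi(u)\le\varphi(w)$ in $\Omega$ for every $w\in U_{ad}$. It is *strong maximizing* if the opposite inequalities hold.

Such a control minimizes (resp. maximizes) every objective functional that is non-decreasing in $\theta$ and $\varphi$.

Besides the contraction principle, only the following general facts are needed.

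*Sobolev calculus.* Lipschitz functions act on $V$ and commute with the trace, and $\nabla z^+=\mathbf 1_{\{z>0\}}\nabla z$. The expression $(\nabla z,\nabla z)+\int_\Gamma z^2\,d\Gamma$ is equivalent to $\|z\|_V^2$. By (i) and the Gauss formula,

$$(\mathbf v\cdot\nabla z,1)=\int_\Gamma(\mathbf v\cdot\mathbf n)z\,d\Gamma,\qquad(\mathbf v\cdot\nabla z,z)=\frac12\int_\Gamma(\mathbf v\cdot\mathbf n)z^2\,d\Gamma\qquad(z\in V). \tag{3}$$

*The Browder–Minty theorem* [14, Theorem 26.A]. Suppose that $N:V\to V'$ is continuous and that $\langle Ny-Nz,y-z\rangle\ge c\|y-z\|_V^2$ for some $c>0$ and all $y,z\in V$. Then $N$ is bijective and $N^{-1}$ is Lipschitz.

This theorem applies to each of $A$ and $B_g$. Indeed, $h:L^6\to L^{3/2}$ is continuous, $g$ is Lipschitz, and both are increasing. The convective term is handled by (3), since $\beta+\frac12\mathbf v\cdot\mathbf n\ge\frac12\beta_0$. Thus $A^{-1}$ and $B_g^{-1}$ exist and are Lipschitz.

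## 4 Conditions of optimality

**Lemma 1.** *There is $q\in(0,1)$, depending only on $\Omega,\alpha,\kappa_a,u_0$, such that for every boundary law $g$, all $\theta,\tilde\theta,\varphi,\tilde\varphi\in V$, and all $f\in L^{3/2}(\Omega)$,*

$$A\theta-A\tilde\theta\le f\quad\Longrightarrow\quad\big\|(h(\theta)-h(\tilde\theta))^+\big\|_1\le\|f^+\|_1, \tag{4}$$

$$B_g\varphi-B_g\tilde\varphi\le f\quad\Longrightarrow\quad\big\|(\varphi-\tilde\varphi)^+\big\|_1\le q\,\|f^+\|_1. \tag{5}$$

*Proof.* Let $r_\varepsilon(t)=\min(t^+/\varepsilon,1)$. Then $0\le r_\varepsilon\le1$, $r_\varepsilon'\ge0$, and $r_\varepsilon(t)\to\mathbf 1_{\{t>0\}}$ as $\varepsilon\downarrow0$.

For (4), put $z=\theta-\tilde\theta$ and test with $r_\varepsilon(z)$. Discard the non-negative diffusion term and let $\varepsilon\downarrow0$ by dominated convergence. As $h(\theta)-h(\tilde\theta)$ has the sign of $z$, this gives

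$$\big\|(h(\theta)-h(\tilde\theta))^+\big\|_1+\frac1{b\kappa_a}\Big[(\mathbf v\cdot\nabla z^+,1)+\int_\Gamma\beta z^+d\Gamma\Big]\le\|f^+\|_1.$$

By (3) and (iii), the bracket equals $\int_\Gamma(\beta+\mathbf v\cdot\mathbf n)z^+d\Gamma\ge0$.

For (5), set

$$\rho(x)=1-\delta\cosh\lambda x_1,\qquad\lambda=\sqrt{\kappa_a/\alpha},\qquad q=1-\delta,$$

where $\delta\in(0,1)$ is so small that $\alpha|\nabla\rho|\le u_0\rho$ on $\overline\Omega$. Then

$$0\le\rho\le q,\qquad\rho-\frac\alpha{\kappa_a}\Delta\rho=1\ \text{ in }\Omega,\qquad\alpha\,\partial_n\rho+u_0\rho\ge0\ \text{ on }\Gamma. \tag{6}$$

Put $z=\varphi-\tilde\varphi$ and test with $\rho\,r_\varepsilon(z)$. Discard the non-negative term containing $\rho\,r_\varepsilon'(z)|\nabla z|^2$ and let $\varepsilon\downarrow0$. Since $g(\varphi)-g(\tilde\varphi)\ge u_0z$ where $z>0$,

$$(z^+,\rho)+\frac1{\kappa_a}\Big[\alpha(\nabla z^+,\nabla\rho)+\int_\Gamma u_0\rho z^+d\Gamma\Big]\le q\,\|f^+\|_1.$$

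By Green's formula and (6), the left-hand side equals

$$\|z^+\|_1+\frac1{\kappa_a}\int_\Gamma(\alpha\,\partial_n\rho+u_0\rho)z^+d\Gamma\ \ge\ \|z^+\|_1.\qquad\square$$

**Theorem 1.** *Let $g\ge\tilde g$ be boundary laws. If $\{\theta,\varphi\}$ solves $P(g)$ and $\{\tilde\theta,\tilde\varphi\}$ solves $P(\tilde g)$, then $\theta\le\tilde\theta$ and $\varphi\le\tilde\varphi$. In particular, $P(g)$ has at most one solution.*

*Proof.* Since $B_g\tilde\varphi\ge B_{\tilde g}\tilde\varphi=h(\tilde\theta)$, we have $B_g\varphi-B_g\tilde\varphi\le h(\theta)-h(\tilde\theta)$. Also, $A\theta-A\tilde\theta=\varphi-\tilde\varphi$. Lemma 1 gives

$$\|(\varphi-\tilde\varphi)^+\|_1\le q\,\|(h(\theta)-h(\tilde\theta))^+\|_1\le q\,\|(\varphi-\tilde\varphi)^+\|_1.$$

As $0<q<1$, both norms vanish. $\square$

Now introduce the extreme boundary laws

$$g_+=\max(g_{u_1},g_{u_2}),\qquad g_-=\min(g_{u_1},g_{u_2}).$$

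They satisfy $g_-\le g_u\le g_+$ for every $u\in U_{ad}$. For $\varphi\in V$, the equality $g_u(\varphi)=g_+(\varphi)$ on $\Gamma$ is equivalent to the switching rule

$$u=u_2\ \text{ where }\varphi>\theta_b^4,\qquad u=u_1\ \text{ where }\varphi<\theta_b^4. \tag{$7_+$}$$

Likewise, $g_u(\varphi)=g_-(\varphi)$ is equivalent to

$$u=u_1\ \text{ where }\varphi>\theta_b^4,\qquad u=u_2\ \text{ where }\varphi<\theta_b^4. \tag{$7_-$}$$

Let $U_\pm(\varphi)\in U_{ad}$ be the control that obeys $(7_\pm)$ and equals $u_2$ where $\varphi=\theta_b^4$.

**Theorem 2.** *If $u\in U_{ad}$ satisfies $(7_+)$ (resp. $(7_-)$) with $\varphi=\varphi(u)$, then $u$ is strong minimizing (resp. maximizing).*

*Proof.* The state of $u$ solves $P(g_+)$ (resp. $P(g_-)$). Apply Theorem 1, using $g_-\le g_w\le g_+$ for all $w\in U_{ad}$. $\square$

## 5 Iterative algorithm and existence of optimal controls

Let $K=\{f\in L^1(\Omega):0\le f\le M^4\}$, a complete metric space with the $L^1$ distance. For a boundary law $g$, define

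$$T_gf=B_g^{-1}h(A^{-1}f),\qquad f\in K.$$

**Theorem 3.** *For every boundary law $g$, problem $P(g)$ has exactly one solution $\{\theta,\varphi\}$. It satisfies $0\le\theta\le M$ and $0\le\varphi\le M^4$, and*

$$\|T_g^kf-\varphi\|_1\le q^k\|f-\varphi\|_1\qquad(f\in K,\ k\ge0).$$

*Proof.* Lemma 1 with $f=0$ shows that $A^{-1}$ and $B_g^{-1}$ preserve order. Since $0\le\theta_b\le M$, constant functions satisfy

$$A(0)\le0,\qquad A(M)\ge M^4,\qquad B_g(0)\le0,\qquad B_g(M^4)\ge M^4.$$

Hence $f\in K$ implies $0\le A^{-1}f\le M$, and then $T_gf\in K$.

For $f,\tilde f\in K$, (4) and (5) give $\|(T_gf-T_g\tilde f)^+\|_1\le q\|(f-\tilde f)^+\|_1$. Adding the same inequality with $f$ and $\tilde f$ interchanged shows that $T_g$ is a contraction of $K$ with constant $q$. Its fixed point $\varphi$ lies in $V$, and $\{A^{-1}\varphi,\varphi\}$ solves $P(g)$. Uniqueness in $V\times V$ follows from Theorem 1. $\square$

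The main result of [4], its Theorem 5, now follows together with a description of all strong optimal controls.

**Theorem 4.** *Assume (i)–(iii), and let $\{\hat\theta,\hat\varphi\}$ solve $P(g_+)$ (resp. $P(g_-)$). A control $u\in U_{ad}$ is strong minimizing (resp. maximizing) if and only if it satisfies $(7_+)$ (resp. $(7_-)$) with $\varphi=\hat\varphi$. Every such control has the state $\{\hat\theta,\hat\varphi\}$.*

*In particular, a strong minimizing (resp. maximizing) control exists and is unique almost everywhere outside $\Gamma_0=\{x\in\Gamma:\hat\varphi=\theta_b^4\}$. It remains strong optimal after any admissible change on $\Gamma_0$.*

*Proof.* Use the sign $+$ for minimization and $-$ for maximization. If $u$ satisfies $(7_\pm)$ with $\varphi=\hat\varphi$, then $g_u(\hat\varphi)=g_\pm(\hat\varphi)$. Thus $\{\hat\theta,\hat\varphi\}$ is the state of $u$, and $u$ is strong optimal by Theorem 2. One such control is $\hat u=U_\pm(\hat\varphi)$.

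Conversely, let $u$ be strong optimal of the same type. By Definition 2, $u$ and $\hat u$ have the same state, so $B_{g_u}\hat\varphi=h(\hat\theta)=B_{g_\pm}\hat\varphi$. Testing with $\eta=1$ gives

$$\int_\Gamma\big(g_\pm(\hat\varphi)-g_u(\hat\varphi)\big)\,d\Gamma=0.$$

The integrand does not change sign, so it vanishes. This is $(7_\pm)$. $\square$

The proof of the main theorem is complete. By Theorem 3, the iterates $T_{g_\pm}^kf$ converge geometrically in $L^1$ to the optimal intensity.

The algorithm of [4] is slightly different, because it freezes the control during each step. Starting from $w_0\in U_{ad}$ and its state $\{\theta_0,\varphi_0\}$, it sets

$$w_{k+1}=U_\pm(\varphi_k),\qquad\theta_{k+1}=A^{-1}\varphi_k,\qquad\varphi_{k+1}=B_{k+1}^{-1}h(\theta_{k+1}),\qquad\text{where }B_k=B_{g_{w_k}}.$$

Its convergence is not needed for Theorem 4, but it can be recovered as well.

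**Proposition 1.** *The pairs $\{\theta_k,\varphi_k\}$ converge monotonically, and strongly in $V\times V$, to the solution $\{\hat\theta,\hat\varphi\}$ of $P(g_\pm)$. Moreover, $w_k\to U_\pm(\hat\varphi)$ almost everywhere on $\Gamma$.*

*Proof.* Take the sign $+$ and write $B=B_{g_+}$. As in Theorem 3, all $\varphi_k$ lie in $K$. We have $\theta_1=\theta_0$. If $\theta_{k+1}\le\theta_k$, then

$$B_{k+1}\varphi_{k+1}=h(\theta_{k+1})\le h(\theta_k)=B_k\varphi_k\le B\varphi_k=B_{k+1}\varphi_k.$$

Hence $\varphi_{k+1}\le\varphi_k$ and $\theta_{k+2}\le\theta_{k+1}$. By induction, the functions $\varphi_k$ decrease. They therefore converge in $L^2(\Omega)$ to some $\varphi_*$, and their traces converge in $L^2(\Gamma)$. It follows that $\theta_k\to\theta_*=A^{-1}\varphi_*$ in $V$.

Since $g_+(\varphi_k)=g_{w_{k+1}}(\varphi_k)$,

$$|g_+(\varphi_{k+1})-g_{w_{k+1}}(\varphi_{k+1})|\le2m\,|\varphi_{k+1}-\varphi_k|\to0\quad\text{in }L^2(\Gamma).$$

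Thus $B\varphi_k-h(\theta_k)\to0$ in $V'$, and $\varphi_k\to B^{-1}h(\theta_*)$ in $V$. So $\{\theta_*,\varphi_*\}$ solves $P(g_+)$ and equals $\{\hat\theta,\hat\varphi\}$. The controls converge because the traces of $\varphi_k$ decrease to that of $\hat\varphi$ and $U_+$ is pointwise right-continuous.

For the sign $-$, reverse the order inequalities and use the left-continuity of $U_-$. $\square$

## 6 Numerical illustration

The constant $q$ is explicit. If $\Omega$ lies in the slab $|x_1|\le L$, the requirement on $\delta$ in Lemma 1 holds whenever

$$\delta\Big(\cosh\lambda L+\frac{\alpha\lambda}{u_0}\sinh\lambda L\Big)\le1.$$

For the channel in [4, Section 6], after a shift of coordinates, $L=5$, $\alpha=10/3$, $\kappa_a=0.01$, and $u_0=0.2$. The expression in parentheses is about $1.291$, so one may take $\delta=0.77$ and $q=0.23$. Five applications of $T_{g_\pm}$ then reduce the $L^1$ error of the intensity by a factor greater than $1000$. This bound holds for all $a,b>0$ and all $\mathbf v,\beta,\theta_b$ satisfying (i)–(iii).

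## 7 Conclusion

Under conditions (i)–(iii), strong optimality comes from a single comparison principle: a larger boundary flux law produces a smaller state. The largest and smallest laws are realized by admissible controls, and this gives the theorem of [4]. The estimate behind the comparison principle also makes the coupled problem a contraction, so no separate solvability theory for the model is required.
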